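# The singular set of a solution to Newton's least resistance problem need not be closed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problem of minimizing $F(u)=\int_\Omega(1+|\nabla u|^2)^{-1}dx$ among convex functions $0\le u\le M$ on a planar convex body $\Omega$. Plakhov proved that every extreme point of the epigraph of a solution is a limit of singular points, and conjectured that the singular set is closed and nowhere dense. We construct an elongated base $\Omega$ with $C^2$ boundary and, for every sufficiently large $M$, find a global minimizer. Its singular set is an open segment whose endpoints lie in the interior of $\Omega$. Over these endpoints the epigraph has regular extreme points. Thus the closure cannot be removed from Plakhov's theorem, and the closedness conjecture fails for the classical functional.

**Key words and phrases:** Newton's problem of least resistance, convex geometry, singular points, field of extremals, calibration.

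## 1 Introduction

**1.1.** Newton [8] asked which convex body of revolution meets the least resistance in a medium of non-interacting particles that bounce off it elastically. Buttazzo and Kawohl [3] dropped the symmetry assumption. The problem then is to minimize

$$F(u)=\int_\Omega f(\nabla u)\,dx,\qquad f(\xi)=\frac1{1+|\xi|^2},\tag{1}$$

in the class $\mathfrak C_M$ of convex functions $u:\Omega\to[0,M]$, where $\Omega\subset\mathbb R^2$ is a convex body.

A solution exists [2], and its Hessian degenerates wherever it is $C^2$ [1]. For a circular base, computations [4, 12] show developable pieces meeting along ridges. Restricted classes of such bodies were studied in [5, 7, 12]. In particular, Lokutsievskiy and Zelikin [7] found local minimizers among convex hulls of the disc and a vertical planar curve. Lokutsievskiy, Wachsmuth and Zelikin [6] later showed that various candidates from these papers are not optimal in $\mathfrak C_M$. The local structure of solutions at singular points is studied in [11].

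**1.2.** Let $\operatorname{sing}(u)$ be the set of interior points of $\Omega$ where $u$ is not differentiable. For a convex set $C$, let $\operatorname{ext}(C)$ be the set of its extreme points, and $\operatorname{sing}(C)$ the set of boundary points with more than one supporting plane. Plakhov proved the following for a class of integrands that includes (1).

**Theorem 1** ([10, Theorem 3 and Corollary 1]). *If $u$ is a solution and $C(u)=\operatorname{epi}(u)\cap\{z\le M\}$, then*
$$\operatorname{ext}(\operatorname{epi}u)\subset\overline{\operatorname{sing}(\operatorname{epi}u)},\qquad C(u)=\overline{\operatorname{conv}(\operatorname{sing}C(u))}.$$

In [9, 10] he conjectured that the singular set of a solution is closed and nowhere dense. A ridge running into $\partial\Omega$ would contradict closedness only formally, so the question concerns limit points inside $\Omega$. Our main result answers it.

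**Theorem 2.** *There are a convex body $\Omega\subset\mathbb R^2$, with $C^2$ boundary and two axes of symmetry, and a number $M_0$ with the following property. For every $M\ge M_0$, functional (1) has a global minimizer $u_0$ in $\mathfrak C_M$ such that*

(a) *$\operatorname{sing}(u_0)$ is an open segment with both endpoints in the interior of $\Omega$;*

(b) *the points of the graph over these endpoints are regular extreme points of $\operatorname{epi}(u_0)$.*

**Corollary 1.** *Neither closure in Theorem 1 can be omitted, and the singular set of a solution need not be closed, even relative to the interior of $\Omega$.*

*Proof.* An extreme point of $C(u_0)$ that is not singular is not a convex combination of singular points. The other claims are immediate. ∎

**Remark 1.** We do not claim that the minimizer is unique. The example says nothing about the circular base, and it is consistent with the nowhere density part of the conjecture.

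**Remark 2.** Our body is of the type considered in [7, 12], and (3) below is the Euler equation of its ridge. A field of extremals for the restricted problem on the disc was built in [7]. The sign of our function $Q$ is the one that appears in the test for conical parts in [6, Theorem 6]. The new ingredients are the base, which makes the ridge fade out, and the comparison with all convex functions.

**1.3.** We now describe the example. Write $n=(\cos\theta,\sin\theta)$, $n^\perp=(-\sin\theta,\cos\theta)$ and $t=-x_1$, where $0\le\theta\le\pi/2$. We also regard $f$ as a function of $r=|\xi|$, and put
$$\kappa(r)^2=-\frac{f'}{rf''}=\frac{1+r^2}{3r^2-1}.$$

We choose first a small $\omega=1/K$, then a large $R$, and finally a large $M$. Constants in $\lesssim$, $\asymp$ and $O$ are absolute, while those in $O_\omega$ may depend on $\omega$. The symbol $o(1)$ denotes a quantity made uniformly small by these choices.

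Let $\theta_1=\omega^5$ and $\theta_2=(1+\omega^3)\theta_1$. Fix a smooth nondecreasing function $m$ on $(0,\pi/2]$ with $m=\theta^{1/5}$ for $\theta\le\theta_1$ and $m=K$ for $\theta\ge\theta_2$. With $\kappa=\kappa(\infty)=1/\sqrt3$, solve the linear system

$$T'=\frac{m(m+2\kappa)}{2\kappa^2\sin\theta}N_0,\qquad N_0'=(\kappa+m)N_0+T'\cos\theta,\qquad T(0)=N_0(0)=\sqrt3.\tag{2}$$

Its coefficients are integrable. Put
$$h=N_0-T\cos\theta,\qquad y=hn+h'n^\perp,\qquad \rho=h+h''.$$
The arc $y(\theta)$ joins $(0,1)$ to $(-t_c,b)$, where $b=N_0(\pi/2)$, $t_*=T(\pi/2)$ and $t_c=t_*+(K+\kappa)b$.

**Lemma 1.**

(a) *$\rho\gtrsim K|y|$, and $\rho\asymp\theta^{-4/5}$ for $\theta\le\theta_1$.*

(b) *$0\le\delta:=h/\sin\theta-1\lesssim\omega T$, $\ h\lesssim\omega T$, and $T\lesssim(1+m)N_0$.*

(c) *$\kappa T\sin\theta-h\gtrsim\theta^{2/5}\,T\sin\theta$.*

(d) *$t_*\asymp Kb$. If $\pi/2-\theta\lesssim\omega$, then $N_0\asymp b$ and $T'\asymp\rho\asymp K^2b$.*

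So $y$ is a convex arc with normal $n$ and radius of curvature $\rho$. Add the segment from $(0,0)$ to $(0,1)$ and reflect in the lines $x_2=0$ and $t=t_c$. The resulting $C^2$ curve bounds our base $\Omega$. We call the line $x_2=0$ the *axis*.

For finite height keep $h$ fixed, let $\kappa=\kappa(r)$, and consider

$$T'\sin\theta=\frac{L_0^2-\kappa^2N_0^2}{2\kappa^2N_0},\qquad r'=-\frac{L_0}{N_0}\,r,\qquad \kappa T|_{\theta=0}=1,\tag{3}$$

where $N_0=h+T\cos\theta$ and $L_0=h'-T\sin\theta$. System (2) corresponds to $r=\infty$.

**Lemma 2.** *The solutions of (3) with large $r(0)$ exist on $[0,\pi/2]$, and the curves $\xi=r(\theta)n$ cover the region $r\ge R$ simply. Thus $T$ is a function of $\xi$, of class $C^1$ for $\theta>0$. The function $Z=\kappa T$ and its value $Z_\infty$ for (2) satisfy*
$$|Z-Z_\infty|+r|\partial_rZ|=O_\omega(\theta r^{-2}).$$

From now on $T$, $T'$, $N_0$ and $m=L_0/N_0-\kappa$ denote the functions of $\xi$ given by (3). They differ from those in (2) by factors $1+o(1)$, and the estimates of Lemma 1 hold for them.

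Take the solution with $r(\pi/2)=M/b$. Let $w_0$ be the minimum of the affine functions
$$\Pi_\theta(x)=r(\theta)\,(h(\theta)-x\cdot n),\qquad 0\le\theta\le\pi/2,$$
and their images under the symmetries of $\Omega$. Then $w_0$ is concave, vanishes on $\partial\Omega$, and satisfies $0\le w_0\le M$.

**Theorem 3.** *With the parameters chosen as above, $u_0=M-w_0$ minimizes $F$ in $\mathfrak C_M$.*

Theorem 3 is proved in Section 2, and all lemmas are proved in Section 3.

*Proof of Theorem 2.* Put $H=rN_0$. By (3), $dH/dT=r\cos\theta$, which decreases strictly to $0$. So the curve $(T,H)$ is strictly concave and ends at height $M$. The restrictions of the $\Pi_\theta$ to the axis are its tangent lines.

Hence $w_0=\Pi_\theta$ at $P(\theta)=(-T,0)$, at $y(\theta)$, and therefore on the *ruling* $[P(\theta),y(\theta)]$. The rulings, their reflections, and four triangles on which $w_0$ is affine cover $\Omega$.

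A plane supporting the graph at an inner point of a ruling contains the ruling and is tangent to $\partial\Omega$. It is therefore unique. At the points of the axis with $T(0)<t<2t_c-T(0)$, two different mirror-image planes are active. At $P(0)$ only $\Pi_0$ is active, by strict concavity, so this point is regular. This proves (a).

Finally, $P(0)$ is a vertex of the triangle $\{w_0=\Pi_0\}$, which gives (b). ∎

## 2 Proof of Theorem 3

Let $w=M-u$ be a competitor. Replacing $w$ by $\min(w,j\operatorname{dist}(\cdot,\partial\Omega))$ with $j$ large changes $F$ arbitrarily little. Multiplying $w$ by a constant greater than $1$ does not increase $F$. So we assume that $w$ is concave and Lipschitz, vanishes on $\partial\Omega$, and has maximum $M$.

Put $\eta=-\nabla w$ and $a(t)=w(-t,0)$. Concavity gives $a(t)\gtrsim Mt/t_c$ for $t\le t_c$, and

$$\eta\cdot(z-x)\le w(x)\qquad\text{for all }z\in\Omega.\tag{4}$$

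### 2.1 A toy example

Take the one-dimensional base $[-b,b]$ and $M\ge2b$, and let $w$ attain its maximum at $\gamma$. For $x>\gamma$ put $N=b-x$ and $r=w/N\ge1$. Then
$$f(\eta)\ge f(r)+f'(r)(\eta-r)=-(Nf(r))'.$$
Treating $x<\gamma$ in the same way, we get
$$F\ge(b-\gamma)f\Big(\frac M{b-\gamma}\Big)+(b+\gamma)f\Big(\frac M{b+\gamma}\Big)\ge2bf(M/b).$$

Here $f$ was linearized at the slope of the line joining a point of the graph to the end of the base. Over a planar base there is a one-parameter family of such planes through each point. We have to choose one of them and account for the variation of this choice.

### 2.2 Planes touching the base

For $x\in\operatorname{int}\Omega$ and $\theta\in[0,\pi/2]$ define $N,L,k,r,\xi,g,p$ by
$$y-x=Nn+Ln^\perp,\quad k=L/N,\quad r=w/N,\quad \xi=rn,\quad \xi-\eta=gn+pn^\perp.$$
Let $D$ be the derivative in $\theta$ at fixed $x$. Then $DN=L$, $DL=\rho-N$ and $Dr=-kr$. Also $\nabla r=(\xi-\eta)/N$. Put
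$$B=f(r)-f'(r)g,\qquad A=f(\eta)-B,\qquad Q(x,\xi)=\tfrac12\big(f''L^2+f'N^2/r\big).$$
Direct differentiation gives the basic identity

$$DB=rf''kg-f'p=r\det(\nabla_xQ,\nabla r).\tag{5}$$

For fixed $\xi=rn$, the *cap* $C_\xi=\{w\ge rN\}$ is convex and has $y(\theta)$ on its boundary. These boundaries are the level curves of $r(\cdot,\theta)$. By (5) and the coarea formula, for bounded measurable $\Psi$,

$$\iint\Psi\,DA\,dx\,d\theta=\int d\xi\oint_{\partial C_\xi}\Psi\,dQ,\tag{6}$$

where the curves are traversed clockwise.

For $r<R$, extend $\kappa$ and $T$ by their values at $r=R$. Define
$$e=(e_1,e_2)=n+\kappa n^\perp,\quad \varepsilon=\frac{e_1}{e_2},\quad U=L-\kappa N,\quad G=(\xi-\eta)\cdot(\varepsilon,1)=\frac{g+\kappa p}{e_2}.$$
For $r\ge R$, with $j=2rf(r)g$, one computes

$$Q=\tfrac12f''\,U(U+2\kappa N),\qquad A=f(r)f(\eta)\big[(\kappa^{-2}-j)g^2-(1+j)p^2\big].\tag{7}$$

In particular, $Q\ge0$ if $U\ge0$, and $A\ge0$ if $G=0$ and $p\ge0$. Taking $z=y$ in (4) gives

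$$0\le gN+pL=e_2NG+pU.\tag{8}$$

Next we use the field of Lemma 2 to select an angle. Let
$$\Omega^+=\{x\in\operatorname{int}\Omega:\ x_2>-\sqrt\omega\,t\}.$$
Put $\tilde\varepsilon=\varepsilon$ for $x_2\ge0$ and $\tilde\varepsilon=\max(\varepsilon,1)$ for $x_2<0$, and set
$$Y=x_1+T(\xi)-\tilde\varepsilon x_2.$$
For fixed $\xi$, the function $Y$ is the maximum of two affine functions. Its zero set, the *threshold*, is a pair of rays from $(-T,0)$. With $U_0=mN_0$ we have $U\le U_0+e_2Y$, with equality when $\tilde\varepsilon=\varepsilon$.

We also put
$$J=DY,\qquad\mu=\frac{rQ}{NJ},\qquad\mu_0=|f'|\sin\theta,\qquad\nu=\mu-\mu_0,\qquad\tau=\frac m{m+2\kappa},$$
$$\Phi=B-\mu_0G=f(r)-\beta(\eta_1-\xi_1),\qquad\beta=|f'|\kappa/e_2.$$
Note that $\Phi$ does not depend on $\eta_2$. Equation (3) says exactly that $\mu=\mu_0$ at the vertex of the threshold.

In the next lemma $w>0$ and $\eta_1$ are treated as independent numbers.

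**Lemma 3.** *Let $x\in\Omega^+$, $\theta>0$ and $Y=0$. Then $|x_2|\lesssim N_0$, $U>0$, $J>0$, and the following hold.*

(a) *$w/t-\xi_1\le\kappa\xi_2$, and $x+Ne-(0,\delta)\in\Omega$.*

(b) *If $r\ge R$, then $\nu=(1+o(1))\mu_0\tau\sigma/N$, where $\sigma=N_0-N=x_2(\tilde\varepsilon\cos\theta+\sin\theta)$.*

(c) *Suppose also that $|x_2|\le\sqrt\omega\,t$ and $\eta_1\le w/t$. Let a dot denote $d/dx_2$ along $Y=0$, with $t,w,\eta_1$ fixed. Then $\dot\theta=(\tilde\varepsilon+o(1))/T'$, $\ \dot N=-\sin\theta+o(1)$, and*
$$\dot\Phi=-(1+o(1))\frac{\mu_0\tau}{Ne_2}\Big[\xi_2-(\kappa^{-1}+o(1))(\eta_1-\xi_1)\Big]\le0.$$

Since $J>0$, there is a unique $\vartheta=\vartheta(x,w)\in[0,\pi/2]$ such that $Y<0$ on $(0,\vartheta)$ and $Y>0$ on $(\vartheta,\pi/2)$. Unless another angle is indicated, quantities at $x$ are evaluated at $\vartheta$. We set $\mu=0$ if $\vartheta\in\{0,\pi/2\}$.

Call $x\in\Omega^+$ *steep* if $\vartheta>0$, $U>0$ and $G<0$.

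**Lemma 4.** *Let $w$ be differentiable at $x\in\Omega^+$.*

(a) *If $U>0$ at some angle, then $U>0$ at all larger angles, and so $t<t_c$. Moreover, $U>0$ for $\theta>\vartheta$.*

(b) *The set $\{\theta\in(0,\vartheta):U>0,\ G<0\}$ is empty unless $x$ is steep. For steep $x$ it is an interval $(\theta^\sharp,\vartheta)$, and $A(\theta^\sharp)\ge0$.*

(c) *At a steep point, $g<0$, $\eta_1\ge\xi_1$ and $\eta_2>0$.*

(d) *If $x_2>0$, $t<t_c$ and $x$ is not steep, then $r\ge R$. If in addition $\vartheta=\pi/2$, then $r\gtrsim M/b$.*

**Lemma 5.** *Let $x\in\Omega^+$, $\vartheta<\pi/2$ and $r\ge R$. Let $\eta$ be any vector satisfying (4), with $\eta_2\ge0$. If $G\ge0$ or $\vartheta=0$, then $f(\eta)\ge\Phi$.*

### 2.3 The integral inequality

Define
$$E=\mathbf 1_{\rm steep}\cdot\big(A+\mu G-A(\theta^\sharp)\big),\qquad \chi(t,a)=|f'(a/b)|\cdot\mathbf 1_{\{\vartheta((-t,0),a)=\pi/2\}}.$$
A bar denotes a quantity computed for the reflected function $w(x_1,-x_2)$ at the point $\bar x=(x_1,-x_2)$. There the height is the same, and $\bar\eta=(\eta_1,-\eta_2)$.

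On the quarter $\Omega_1=\{x\in\Omega:x_2>0,\ t<t_c\}$ put
$$\mathcal E=A+\mu G-E-\bar E+2\chi(t,w)(\eta_2)_-.$$
Define $\mathcal E$ on the other quarters by applying the symmetries of $\Omega$ to $w$.

We need two more nonnegative terms. Let $a^*(t)$ be the maximum of $w$ on the slice $x_1=-t$, and put
$$S_1=2\int_0^{t_c}\!\int_{a^*(t)}^M\chi\,da\,dt,\qquad S_2=\int Q(x_\xi,\xi)\,d\xi.$$
The second integral is over those $\xi$ for which $C_\xi$ has nonempty interior, lies in $\Omega^+\cup\{y\}$, and misses the threshold. The point $x_\xi$ is the first maximum of $U$ on $\partial C_\xi$, going clockwise from $y$. We sum $S_1$ over the two halves of $\Omega$ and $S_2$ over the four quarters.

**Proposition 1.** $F(u)-F(u_0)\ge\int_\Omega\mathcal E\,dx+S_1+S_2$.

*Proof. Step 1: reduction to the axis.* At $\theta=\pi/2$ we have $B=-\partial_2(Nf(r))$. Hence
$$\int_{\Omega_1}B(\pi/2)\,dx=\int_0^{t_c}bf(a/b)\,dt-c_\Omega,$$
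where $c_\Omega$ does not depend on $w$.

Write $A(\pi/2)=A(\vartheta)+\int_\vartheta^{\pi/2}DA\,d\theta$, and apply (6) to the indicator of $\{x_2>0,\ Y>0\}$. Each arc of $\partial C_\xi$ contributes $Q$ at its end minus $Q$ at its start. These points lie on the threshold or on the axis.

Where $0<\vartheta<\pi/2$, the map $x\mapsto\xi(x,\vartheta)$ is locally Lipschitz. Differentiating $Y=0$ shows that its Jacobian is

$$\frac r{NJ}\,(\xi-\eta)\cdot(\tilde\varepsilon,1).\tag{9}$$

The outer normal of $C_\xi$ is directed along $\eta-\xi$, so $U$ increases clockwise exactly where $G<0$. Thus arcs start on the threshold where $G<0$ and end on it where $G>0$. By the area formula, these points contribute $\int\mu G\,dx$. We obtain

$$\int_{\Omega_1}f(\eta)\,dx=\int_{\operatorname{graph}a}\alpha-c_\Omega+\int_{\Omega_1}(A+\mu G)\,dx,\tag{10}$$

where $\alpha$ is the following 1-form on the $(t,a)$-plane:
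$$\alpha=\alpha_1dt+\alpha_2da=bf(a/b)\,dt+\int_\vartheta^{\pi/2}(rQ\,dr)\,d\theta,\qquad r=\frac a{h+t\cos\theta}.$$

For $w_0$, the function $A$ vanishes at the angle of the ruling or triangle containing $x$. Repeat the calculation with this angle in place of $\vartheta$. The two angles agree on the axis. Since $r(\cdot,\theta)$ is constant on the ruling $\theta$, only the axis contributes to (6). So the resistance of $w_0$ over $\Omega_1$ is $\int_{\operatorname{graph}a_0}\alpha-c_\Omega$, where $a_0$ is its trace on the axis.

*Step 2: comparison of traces.* The form $\alpha$ plays the role of Hilbert's invariant integral. On the axis, $r\,\partial_tQ/N=D(f'\sin\theta)$. Therefore
$$\partial_a\alpha_1-\partial_t\alpha_2=f'(r)\sin\vartheta+\frac{rQ}N\big(\partial_t\vartheta+r\cos\vartheta\,\partial_a\vartheta\big).$$
For $0<\vartheta<\pi/2$, the last bracket is the derivative of $\vartheta$ along a curve $(T,H)$. It equals $1/T'$, so the right side vanishes by (3). Hence the right side equals $-\chi$ almost everywhere between the two graphs.

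Also $\chi(t,a)=0$ for $a_0(t)<a\le M$. Indeed, let $T_M=T(0,M/b)$. For such $(t,a)$, concavity of $a_0$ gives $1-a/M<1-t/T_M$. Lemma 2 gives $|T(0,a/b)-T_M|=O_\omega(R^{-2})(1-a/M)$. So $t<T(0,a/b)$.

Near $t=0$ we have $\alpha_2=O_{\omega,w}(|\log t|)$, so Green's formula applies and gives
$$\int_{\operatorname{graph}a}\alpha-\int_{\operatorname{graph}a_0}\alpha=\int_0^{t_c}\!\int_{a(t)}^M\chi\,da\,dt.$$
Each of the two quarters with $t<t_c$ yields this term. Its part with $a\le a^*(t)$ equals $\int\chi(t,w)|\eta_2|\,dx$ over $\{x_2\eta_2<0\}$. This accounts for $S_1$ and for the last term of $\mathcal E$.

*Step 3: the steep points.* It remains to bound $\int_{\Omega^+}E$ from below by the corresponding part of $S_2$. Apply (6) to the indicator of $\{x\in\Omega^+,\ Y<0,\ U>0,\ G<0\}$. By Lemma 4(b), the left side is $\int_{\rm steep}(A-A(\theta^\sharp))\,dx$.

By convexity of $C_\xi$, the part of its boundary where $U>0$ and $G<0$ is a single arc, running from $y$ to a maximum of $U$. Its tangents lie between $-n^\perp$ and $-e$. So along it $Y$ increases, while $x_2$ and $x_2+\sqrt\omega\,t$ do not increase. Our indicator therefore selects one arc starting at $y$, where $Q=0$. The right side of (6) is the integral of $Q$ at the end of this arc.

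If $r<R$, the cap contains a neighbourhood of the part of the axis where $0\le U\le U_0$, because $M$ is large. In this case the arc ends on the upper ray of the threshold. All other ends have $r\ge R$, hence $Q\ge0$.

By (9), the ends on the threshold contribute at least $-\int_{\rm steep}\mu G\,dx$. On the lower ray we use here that $\tilde\varepsilon\ge\varepsilon$ and $\eta_1\ge\xi_1$. The remaining ends include those counted in $S_2$. ∎

### 2.4 The pointwise estimate

The function $\mathcal E$ can be negative near the two triangles adjacent to the horizontal edge of the body. We isolate the points where this may happen.

A point with $\eta_2>0$ and $t_*/2\le t\le t_c$ is called *bad* if, at $\theta=\pi/2$ and with $q=|p|/r$,

$$r\gtrsim M/b,\qquad |g|\le3|p|,\qquad x_2\ge-Cbq^2,\qquad Y\le Cbq^2.\tag{11}$$

Put $\mathcal L=p^2/r^4$ at such a point. Bad points with $\eta_2<0$ or $t>t_c$ are defined by symmetry, and $\mathcal L=0$ elsewhere.

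Applying (4) with $z=(0,0)$ and $z=(-2t_c,0)$ shows that

$$|p|\lesssim\omega r\quad\text{if}\quad |g|\le3|p|,\quad t_*/2\le t\le t_c,\quad \pi/2-\theta\lesssim\omega.\tag{12}$$

For instance, $z=0$ gives $p\,(x\cdot n^\perp)\le rh+g(N-h)$, where $x\cdot n^\perp\gtrsim Kb$ and $h,N\lesssim b$. Note also that $t\ge t_*/2$ implies $\pi/2-\vartheta\lesssim\omega$, since $T\lesssim KN_0$ and $N_0'\ge KN_0$ for $\theta\ge\theta_2$ in (2).

**Proposition 2.** *There is an absolute constant $C$ such that $\mathcal P:=\mathcal E+C\mathcal L\ge0$ almost everywhere. On $\Omega_1\cap\{t\ge t_*/2\}$ we have, in addition,*

(i) *$\mathcal P\gtrsim(x_2/b)\,\mu G_+$;*

(ii) *$\mathcal P\gtrsim bx_2/M^2$ if $\eta_2<0$;*

(iii) *$\mathcal P\gtrsim g_+^2/r^4$ if $\eta_2\ge0$ and $\vartheta=\pi/2$.*

*Proof.* Let $x\in\Omega_1$ and $s=x_2$.

**The case $\eta_2\ge0$.** Here $\bar E=0$ by Lemma 4(c). If $x$ is steep, then $\mathcal E=A(\theta^\sharp)\ge0$ and $G_+=g_+=0$, so we are done.

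Otherwise $\mathcal E=A+\mu G=f(\eta)-\Phi+\nu G$. For $\vartheta<\pi/2$ this is nonnegative by Lemmas 3(b) and 5.

Now let $t\ge t_*/2$, which covers the case $\vartheta=\pi/2$. We have $g\le(1+o(1))r$. This follows from $\eta_2\ge0$, together with (8) when $p<0$ and $\vartheta<\pi/2$. There are three possibilities.

- If $|g|\ge3|p|$, then (7) gives $A\gtrsim g_+^2/r^4$.
- If $|g|<3|p|$ and $\vartheta=\pi/2$, the point is bad. By (7) and (12), $|A|+g^2/r^4\lesssim\mathcal L$.
- If $|g|<3|p|$ and $\vartheta<\pi/2$, then $k\gtrsim K$, so $0<p\lesssim\omega r$ by (8) and (12). For either sign of $g$, (7) gives $A\ge-Cr^{-4}pG$. Since $\mu\ge\mu_0\asymp r^{-3}$, we get $\mathcal E\ge\mu G/2$.

This proves all claims in this case.

**The case $\eta_2<0$.** Now $x$ is not steep, $w\ge a(t)$, and $\bar\eta$ satisfies (4) both at $\bar x$ and at $x$. Taking $z=0$ in (4) gives $\eta_1\le w/t$.

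**[1]** Suppose that $\vartheta=0$ or $s\ge\sqrt\omega\,t$. Then $\bar E=0$ and $t<t_*/2$. If $\vartheta>0$, apply (4) at $\bar x$ with the point $z$ of Lemma 3(a). This gives
$$N(\xi-\bar\eta)\cdot e\ge(2s-\delta)|\eta_2|\ge0,$$
since $\delta\lesssim\omega T\lesssim\sqrt\omega\,s$. In both situations Lemma 5 applies to $\bar\eta$ at $x$. Hence $\mathcal E\ge f(\eta)-\Phi+\nu G\ge0$.

In the remaining cases $s<\sqrt\omega\,t$ and $t\gtrsim1$. We move $x_2$ from $-s$ to $s$, keeping $t,w,\eta_1$ fixed. Along this path $r\ge R$. Let $\theta_a$ and $N_a$ be the values of $\vartheta$ and $N$ at $x_2=0$.

At $\theta=\pi/2$, the function $Y$ is smallest at $x_2=0$. So if $\theta_a<\pi/2$, then $\vartheta<\pi/2$ on the whole path, and Lemma 3(c) gives $\bar\Phi\ge\Phi$. By Lemma 5 and Lemma 4(b), respectively, we then have

$$\mathcal E\ge\begin{cases}\bar\Phi-\Phi,&\bar x\text{ not steep},\\[2pt] \bar\Phi-\Phi+\nu G-\bar\nu\bar G,&\bar x\text{ steep}.\end{cases}\tag{13}$$

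**[2]** Suppose that $\cos\theta_a\ge\omega^{1/4}$. Then $t<t_*/2$, and only the second line of (13) needs attention.

Since $N_a\ge\omega^{1/4}t$, both $s$ and $\delta$ are $o(N_a)$. By Lemma 3(c), $N$ and $r$ change along the path by factors $1+o(1)$. The angle changes by $o(1)$, and increases when it is below $\pi/4$. Lemma 3(b) therefore gives $|\bar\nu|\lesssim\nu$.

Lemma 3(a) and (4) at $\bar x$ give $-\bar G\lesssim\bar\delta|\eta_2|/\bar N=o(|\eta_2|)$. On the other hand,
$$G=|\eta_2|+\xi_2-\varepsilon(\eta_1-\xi_1)\ge|\eta_2|.$$
For $\varepsilon\ge0$ this follows from Lemma 3(a) and $\kappa\varepsilon\le1$. For $\varepsilon<0$ it follows from $\eta_1\ge0$ and $\xi_2+\varepsilon\xi_1=r/e_2$. Thus $\nu G\ge\bar\nu\bar G$, and $\mathcal E\ge0$.

**[3]** Suppose that $0<\cos\theta_a<\omega^{1/4}$. Measure lengths in units of $N_a$, gradients in units of $w/N_a$, and $f$ in units of $(N_a/w)^2$. Then $f(r)=(1+o(1))r^{-2}$, and the same holds for its derivatives.

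By Lemma 1(b), $t\gtrsim(\omega+\cos\theta_a)^{-1}$. Applying (4) at the two ends of the axis gives $\eta_1=o(1)$. The point $y=y(\theta_a)$ satisfies $|y_1|\lesssim K$ and $y_2\gtrsim1+K\cos\theta_a$. So the half-width of the slice through $x$ is at least $y_2t/|y_1|\gtrsim1$. Hence (4) also gives
$$|\eta_2|\lesssim1,\qquad s|\eta_2|\le\tfrac12.$$

Along the path, Lemma 3 becomes
$$N=1-x_2+o(x_2),\qquad\dot\Phi=-(2+o(1))N,\qquad\nu=(2+o(1))N^2x_2.$$
Moreover, $G=(1+o(1))/N+|\eta_2|$ and $\bar G=(1+o(1))/\bar N-|\eta_2|$. The two lines of (13) are therefore
$$4s+o(s)\qquad\text{and}\qquad 8s(1-s|\eta_2|)+o(s).$$
So $\mathcal E\ge3s$. Since $\mu G\lesssim1$, this gives (i) and (ii).

**[4]** Suppose that $\theta_a=\pi/2$. Use the same units; the bounds on $\eta$ remain valid. At both ends of the path $\pi/2-\vartheta\lesssim\omega^2s$, and $|DB|\lesssim K$ by (5). So replacing $\vartheta$ by $\pi/2$ changes $B$ and $\bar B$ by $o(s)$.

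The quantity $W=\bar B(\pi/2)-B(\pi/2)+2\chi|\eta_2|$ is exactly zero at $s=0$. Differentiating in $s$ at fixed $w,\eta$ and integrating back, we find
$$W=12s(1-s|\eta_2|)+o(s).$$
If $\bar x$ is steep, then $\mathcal E\ge W+o(s)\ge5s$. Otherwise $\mathcal E\ge5s+\bar A(\pi/2)$.

If $\bar A(\pi/2)<-s$, then (7) and (12) show that $|\bar g|\le3|\bar p|$ and $s\lesssim\bar q^{\,2}$. Since $\bar Y\le Cs$ at $\pi/2$, the point is bad, and $-\bar A(\pi/2)\lesssim\mathcal L$. In every case $\mathcal P\ge4s$, which gives (i) and (ii). ∎

### 2.5 The bad points

Put $\Sigma=\int_\Omega\mathcal P\,dx+S_1+S_2\ge0$.

**Proposition 3.** $\int_\Omega\mathcal L\,dx\lesssim\omega^2\Sigma$.

Together with Proposition 1 this gives
$$F(u)-F(u_0)\ge(1-C\omega^2)\Sigma\ge0,$$
which proves Theorem 3.

*Proof of Proposition 3.* By symmetry it suffices to consider the points (11). For them $p=\eta_1$ and $q\lesssim\omega$.

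**The region $t\le t_*+Kb/2$.** At $\theta=\pi/2$ we have $L\asymp Kb$, so $p\ge0$ by (8). We may assume $p>0$. Integrating $DN=L$ over an interval of length $c\omega$, and using Lemma 1(d), gives $N\asymp b$.

Fix a small absolute constant $c_0$. Associate with $x$ the slopes $\xi=\xi(x,\theta)$ for which $\pi/2-\theta\in[c_0q,2c_0q]$. Between these angles and $\pi/2$ we have $k\asymp K$ and $DY\asymp K^2b$. So at the associated angles
$$U\gtrsim Kb,\qquad\eta_1-\xi_1\asymp qr,\qquad\xi_2-\eta_2\asymp Kqr,\qquad -Y\gtrsim K^2bq.$$

Let $x'\in C_\xi$ lie on the threshold of $\xi$. Write
$$x'-x=(x_2'-x_2)(\tilde\varepsilon,1)+(\Delta,0),$$
where $\tilde\varepsilon$ belongs to the ray containing $x'$. Then $\Delta\ge-Y$. Concavity of $w$ gives $(\xi-\eta)\cdot(x'-x)\ge0$, and hence $x_2'-x_2\gtrsim Kbq$. By (11), $x_2'>|x_2|$.

So for each associated slope $\xi$ there are two possibilities.

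- The cap misses the threshold. Then it lies in $\{t\gtrsim Kb\}$ and is counted in $S_2$. Put $s(\xi)=b$.
- The cap meets the threshold in a segment of the upper ray. Let $s(\xi)$ be the smallest $x_2$-coordinate on this segment. At the corresponding endpoint $G\ge0$.

In both cases all bad points associated with $\xi$ satisfy $|x_2|\le s(\xi)$. Also $Q\gtrsim K^2b^2/r^4$ at $x_\xi$ or at the endpoint, respectively. By (i) and (9),
$$K^2\int b\,s(\xi)\,r^{-4}\,d\xi\lesssim\Sigma,$$
where the integral is over the associated slopes.

Each bad point has an interval of associated angles of length $\asymp q$, on which $-\partial_1r\asymp qr/b$. On a line $x_2=\text{const}$, each value of $r(\cdot,\theta)$ is taken at most once with $\partial_1r<0$. Integrating over associated pairs, we get
$$\int\mathcal L\,dx\lesssim\iint b\,r^{-3}|\partial_1r|\,dx\,d\theta\lesssim\int b\,s(\xi)\,r^{-4}\,d\xi\lesssim\omega^2\Sigma.$$

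**The region $t\ge t_*+Kb/2$.** Here $\vartheta=\pi/2$. Let $I=[t_*+b,\ t_*+Kb/4]$. For $p>0$ and $t'\in I$, the tangent plane at $x$ gives
$$a(t')\le rb-gx_2-p(t-t').$$
Hence $Kb\,p\lesssim rb-a(t')$. For $p<0$ use the reflection of $I$ about $t_c$. With $\psi=(b/M-1/r)_+$ we obtain

$$\mathcal L\lesssim\omega^2\Big(\psi^2+\frac{b^2(M-a(t'))^2}{M^4}\Big).\tag{14}$$

Let $\gamma(t)$ be the $x_2$-coordinate of the maximum point of $w$ on the slice that is nearest to the axis. Then $a^*-a\lesssim M|\gamma|/b$. By (ii) and the definition of $S_1$,
$$\int_{t_*+b}^{t_c}\Big(\frac{b\gamma^2}{M^2}+\frac{b^3(M-a)^2}{M^4}\Big)dt\lesssim\Sigma.$$

Since $w\le M$, we have $\psi=0$ for $x_2\le0$, and $\psi\le\gamma_+/M$ at $x_2=\gamma_+$. Further, $\partial_2(1/r)=-g/(r^2N)$ with $N=b-x_2$. Hardy's inequality therefore gives, on each slice,
$$\int_{x_2\ge\gamma}\psi^2\,dx_2\lesssim\frac{b\gamma^2}{M^2}+\int_{x_2\ge\gamma_+}\frac{g_+^2}{r^4}\,dx_2.$$
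Our bad points have $x_2\ge\gamma$. Average (14) over $t'$, integrate over these points, and use (iii). This yields $\int\mathcal L\lesssim\omega^2\Sigma$. ∎

## 3 Proofs of technical statements

Put $\lambda=\theta/m^2$. The definition of $m$ gives

$$\lambda\lesssim\omega\theta^{2/5},\qquad\theta/m\lesssim\omega,\qquad\tau\gtrsim\theta^{1/5},\qquad N_0/T'\asymp\lambda\tau.\tag{15}$$

### 3.1 Proof of Lemma 1

Let $k_0=\kappa+m$. From (2),
$$h'=k_0N_0+T\sin\theta,\qquad\rho=(1+k_0^2+m')N_0+(\sin\theta+k_0\cos\theta)T'.$$

For $\theta\le\pi/4$ we have $T\le N_0/\cos\theta$. For larger $\theta$ we have $T'\lesssim KN_0'$. So $T$ and $|y|$ are both $\lesssim(1+m)N_0$. Since $\rho\gtrsim T'\asymp m(1+m)N_0/\theta$, we get $\rho\gtrsim K|y|$.

Next, $\int_0^{\theta_2}m(1+m)\theta^{-1}d\theta\lesssim\omega$. Hence on $[0,\theta_2]$ both $T$ and $N_0$ equal $\sqrt3+O(\omega)$. This completes (a), and shows that $h-\sin\theta=O(\omega\theta)$ on this interval.

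For $\theta\ge\theta_2$ we have $h'\lesssim KN_0\lesssim\omega T'\sin\theta$. Integration gives $\delta\lesssim\omega T$. We have $\delta\ge0$ because the convex arc starts at $(0,1)$. Since $T'\gtrsim K^2$ for $\theta\ge\theta_2$, we also have $\sin\theta\lesssim\omega T$. This proves (b).

Claim (d) follows from (b), (2) and the formula for $\rho$.

Finally, by (2), (b) and (15),
$$(\kappa T\sin\theta-h)'=\frac{N_0m^2}{2\kappa}-\kappa h-T\sin\theta\gtrsim N_0m^2\gtrsim\tau^2(T\sin\theta)'.$$
The function being differentiated vanishes at $0$ and increases. Integration over $[\theta/2,\theta]$ gives (c). ∎

### 3.2 Proof of Lemma 2

Use the unknowns $Z$ and $z=r^{-2}$; note that $\kappa$ is smooth in $z$ at $0$. Since $h=O(\theta)$ near $0$, system (3) takes the form
$$\theta Z'=\frac{h'^2-Z^2}{2Z}+\theta\,\mathcal G_1(\theta,Z,z),\qquad z'=z\,\mathcal G_2(\theta,Z,z).$$
The functions $\mathcal G_i$ and their derivatives in $(Z,z)$ are bounded and continuous near the known solution $(Z_\infty,0)$.

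The $Z$-derivative of the fraction is $-1$ at $\theta=0$, $Z=1$. So $V=Z-Z_\infty$ satisfies $(\theta V)'=\mathcal H(\theta,V,z)$, where

- $\mathcal H(\theta,0,0)=0$;
- $\partial_z\mathcal H=O_\omega(\theta)$;
- $\partial_V\mathcal H\to0$ as $\theta,V\to0$.

On a short interval, the integral equations for $V/\theta$ and $z$ therefore define a contraction in a suitably weighted supremum norm. Its fixed point depends smoothly on $z(0)$.

On the rest of $[0,\pi/2]$ the system is regular. Thus $V/\theta$ and $z$ depend smoothly on small $z(0)$, uniformly in $\theta$, and vanish when $z(0)=0$. At that value, $\partial z/\partial z(0)=\exp\int\mathcal G_2>0$. The inverse function theorem finishes the proof. ∎

### 3.3 Proof of Lemma 3

*Position of $x$.* We have $|\sigma|\asymp|x_2|$. For $x_2\ge0$, positivity of $N$ gives $x_2\lesssim N_0$. For $x_2<0$ and $\cos\theta\ge1/4$, use $|x_2|\lesssim\sqrt\omega\,T\lesssim N_0$. For $x_2<0$ and $\cos\theta<1/4$, use $N(\bar x,\theta)\ge0$.

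If $\tilde\varepsilon=\varepsilon$, then $U=U_0$. Otherwise $m\asymp K$ and $U=U_0+O(\sigma)$. In both cases $U>0$. With $k_0=L_0/N_0$, we get

$$k-k_0=(1+o(1))\frac{m\sigma}N,\qquad\frac{U(k+\kappa)}{U_0(k_0+\kappa)}=1+(1+o(1))\frac{\tau\sigma}N.\tag{16}$$

We also have $N\ge c_\omega m\theta$ for some $c_\omega>0$. For $\theta\ge\theta_1$ this follows by compactness, since the threshold misses $y$. For $\theta\le\theta_1$, Lemma 1(a) shows that $L\ge U_0/2$ on $[(1-c)\theta,\theta]$, and we integrate $DN=L$.

*The derivative $J$.* For small $\theta$, write $\kappa Y=\kappa x_1+Z-\kappa\varepsilon x_2$. Here $|x_1|\lesssim N+\theta$ and
$$1-\kappa\varepsilon=(1+\kappa^2)\sin\theta/e_2.$$
So Lemma 2 gives $r\,\partial_rY=O_\omega(R^{-2})(N+\theta)$. For other $\theta$ this estimate is immediate.

For $r\ge R$ we have $T'=\partial_\theta T-k_0r\,\partial_rT$. Therefore

$$J=T'-(k-k_0)r\,\partial_rY-x_2(\partial_\theta\tilde\varepsilon-k_0r\,\partial_r\tilde\varepsilon)=T'+O(\sigma)=T'\Big(1+O\big(\lambda\tau\sigma/N_0\big)\Big).\tag{17}$$

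For $r<R$, simply $J=T'+O(\sigma)+o(1)$. So $J>0$ in all cases.

For $r\ge R$, the ratio $\mu/\mu_0$ is the second expression in (16) multiplied by $T'/J$. This proves (b).

*Proof of (a).* Since $t=T-\tilde\varepsilon x_2$,
$$\kappa\xi_2-(w/t-\xi_1)=\frac rt\big[\kappa T\sin\theta-h+(1-\kappa\tilde\varepsilon)x_2\sin\theta\big],$$
where $0\le1-\kappa\tilde\varepsilon\lesssim\theta$. By Lemma 1(c), this is nonnegative. Moreover,

$$w/t-\xi_1\le\kappa\xi_2(1-c\,\theta^{2/5})\qquad\text{for }|x_2|\le\sqrt\omega\,t.\tag{18}$$

The point $z=x+Ne-(0,\delta)=y-Un^\perp-(0,\delta)$ lies on the line through $(0,1)$ with normal $n$. Its abscissa is at least $y_1$. It is at most
$$y_1+U_0\sin\theta=he_1-Te_2\sin\theta\le0,$$
again by Lemma 1(c). So $z$ lies between the axis and the chord from $(0,1)$ to $y$. Hence $z\in\Omega$.

*Proof of (c).* Here $N$ is bounded below by a positive constant depending only on $\omega$. Differentiating $Y=0$ and $w=rN$ gives
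$$J\dot\theta=\tilde\varepsilon+O_\omega(\theta R^{-2}),\qquad\dot N=L\dot\theta-\sin\theta,\qquad v:=\dot\xi\cdot e=\frac rN(\sin\theta-U\dot\theta).$$
Since $L/T'\lesssim\theta/m$, the first two claims follow.

For $\theta\ge\theta_2$ we have $U\dot\theta=O(\omega\sin\theta)$ and $\tau=1+o(1)$. For $\theta\le\theta_2$, the identity $U_0/T'=\kappa(1-\tau)\sin\theta$ and (17) give
$$U\dot\theta=(1-\tau)\sin\theta\,\big(1+O(\theta+\lambda\tau)\big).$$
In both cases $v=(1+o(1))r\tau\sin\theta/N$. By (15), $\theta\dot\theta=O(\lambda v/r)$.

Now $\partial_\theta\log\beta=-\varepsilon$, $\ r\,\partial_r\log\beta=-\kappa^{-2}+O(\theta R^{-2})$, and $\dot r=v-\kappa r\dot\theta$. Since $\kappa^{-1}-\varepsilon=O(\theta)$, it follows that
$$\dot\beta=-\big(\kappa^{-2}+O(\lambda)\big)\beta v/r.$$
Also $f'\dot r+\beta\dot\xi_1=-\mu_0v/e_2$. Therefore
$$\dot\Phi=-\frac{|f'|v}{re_2}\Big[\xi_2-\big(\kappa^{-1}+O(\lambda)\big)(\eta_1-\xi_1)\Big].$$
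The bracket is nonnegative by (18), because $\lambda\lesssim\omega\theta^{2/5}$. ∎

### 3.4 Proof of Lemma 4

(a) If $U\ge0$, the relations $y-x=Ne+Un^\perp$ and $x\in\Omega^+$ imply $N\lesssim|y|$. So at a zero of $U$ we have $DU=\rho-O(N)>0$, by Lemma 1(a). This proves the first claim. At $\theta=\pi/2$, the inequality $U>0$ forces $t<t_c$.

For the last claim, use Lemma 3 if $\vartheta>0$. If $\vartheta=0$, use $U=U_0+e_2Y$ at small angles.

(d) We first note that, at any angle,

$$0\le U\le U_0\ \text{ and }\ x_2G\ge0\quad\Longrightarrow\quad r\ge c_\omega M\ge R.\tag{19}$$

Indeed, the line through $x$ in the direction $e$ meets the axis at a point $x^0$ in a fixed compact subset of $\operatorname{int}\Omega$. Concavity and $x_2G\ge0$ give $w(x^0)\le rN(x^0,\theta)$. For $\theta=\pi/2$ the same argument gives $r\gtrsim M/b$.

Two cases of (d) remain. If $\vartheta=\pi/2$ and $U\le0$, use concavity along the segment from $y(\pi/2)$ through $x$ to the axis. If $\vartheta=0$, then $x$ lies in the triangle with vertices $(0,\pm1)$ and $(-\sqrt3,0)$. So $r=w/t\ge a(\sqrt3)/\sqrt3$.

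(b) We claim that $DG<0$ whenever $G=0$ and $0<U\le U_0$. At such an angle $p\ge0$ by (8), and
$$e_2\,DG=-rU/N+p\,(1+\kappa^2-kr\kappa').$$
With $\xi$ fixed, condition (4) reads
$$p\,\big(U(z)-U(x)\big)\le rN(z),\qquad z\in\Omega.$$

Taking $z=0$ gives $p\lesssim rh/T\lesssim\omega r$. This proves the claim if $U\ge\sqrt\omega\,N$.

Otherwise $U\lesssim\sqrt\omega\,|y|$. Take $z\in\partial\Omega$ near $y$ with $U(z)=2U(x)$. By Lemma 1(a), $N(z)\lesssim\omega U^2/|y|$. So $p\lesssim\omega rU/N$, which again proves the claim.

Thus $G$ can cross zero only downwards, and the set in (b) has the stated form. By (8), $G\ge0$ where $U=0$. Also $U_0=0$ at $\theta=0$. Hence in all cases $G(\theta^\sharp)=0$, and $r(\theta^\sharp)\ge R$ by (19).

If $U(\theta^\sharp)>0$, then $p\ge0$, so $A(\theta^\sharp)\ge0$ by (7). If $U(\theta^\sharp)=0$, equality holds in (4) at $z=y$. Since $\partial\Omega$ is smooth, this forces $\eta=\xi$, and $A(\theta^\sharp)=0$.

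(c) By (8), $p>0$ and $g<0$. Hence $\eta_1\ge\xi_1$. Also $G<0$ means that
$$\eta_2>\xi_2-\varepsilon(\eta_1-\xi_1).$$
This settles the case $\varepsilon\le0$.

Suppose that $\varepsilon>0$ and $\eta_2\le0$. Then (4) with $z=0$ gives $\eta_1\le w/t+\sqrt\omega\,|\eta_2|$. By Lemma 3(a), $\eta_2>-\varepsilon\sqrt\omega\,|\eta_2|$, which is a contradiction. ∎

### 3.5 Proof of Lemma 5

Write $\theta=\vartheta$. Let $\eta$ have length $lr$ and polar angle $\theta+\Delta\in[0,\pi]$.

**The case $\Delta\ge0$.** Extend $N(x,\cdot)$ to $[0,\pi]$ as the distance to the supporting line. By Lemma 4(a), $D\log N\ge\kappa$ on $[\theta,\pi/2]$. Here $\kappa$ is the value at $\theta$, and we use that $\kappa$ does not decrease as $r$ decreases.

At $\pi/2$ we have $Y\ge0$, so $k\ge3$. Hence, for $0\le\varphi\le\pi/2$,
$$N(\pi/2+\varphi)\ge N(\pi/2)(\cos\varphi+3\sin\varphi)\ge N(\pi/2)\exp(\kappa\varphi).$$
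Now (4) gives $l\le\exp(-\kappa\Delta)$.

The number $(\Phi-f(r))/(r|f'|)$ is a convex combination of $1-l\cos\Delta$ and $\kappa l\sin\Delta$, with weights $\kappa\cos\theta/e_2$ and $\sin\theta/e_2$. We have $l\log(1/l)\le1-l$ and $l\log^2l\le(1-l)^2$. So both terms are at most
$$1-l+\frac{(1-l)^2}{2\kappa^2}.$$
On the other hand, (7) with $p=0$ and $g=(1-l)r$ gives
$$\frac{f(lr)-f(r)}{r|f'|}=1-l+\frac{(1-l)^2}{2\kappa^2}\cdot\frac{1-2\kappa^2r^2f(r)(1-l)}{1-r^2f(r)(1-l^2)}.$$
The last fraction is at least $1$, since $2\kappa^2\le1+l$. Thus $f(\eta)\ge\Phi$.

**The case $\Delta<0$.** Increasing $\eta_2$ decreases $f(\eta)$ and does not change $\Phi$.

If $\eta_1\le\xi_1$, increase $\eta_2$ until $\eta$ reaches the segment $[0,\xi]$. The previous calculation then applies with $\Delta=0$.

If $\eta_1>\xi_1$, increase $\eta_2$ until $G=0$. At that point $p\ge0$, so $f(\eta)-\Phi=A\ge0$ by (7). ∎

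## References

[1] F. Brock, V. Ferone and B. Kawohl. *A symmetry problem in the calculus of variations.* Calc. Var. **4**, 593–599 (1996).

[2] G. Buttazzo, V. Ferone and B. Kawohl. *Minimum problems over sets of concave functions and related questions.* Math. Nachr. **173**, 71–89 (1995).

[3] G. Buttazzo and B. Kawohl. *On Newton's problem of minimal resistance.* Math. Intelligencer **15**, 7–12 (1993).

[4] T. Lachand-Robert and E. Oudet. *Minimizing within convex bodies using a convex hull method.* SIAM J. Optim. **16**, 368–379 (2005).

[5] T. Lachand-Robert and M. A. Peletier. *Newton's problem of the body of minimal resistance in the class of convex developable functions.* Math. Nachr. **226**, 153–176 (2001).

[6] L. Lokutsievskiy, G. Wachsmuth and M. Zelikin. *Non-optimality of conical parts for Newton's problem of minimal resistance in the class of convex bodies and the limiting case of infinite height.* arXiv:2009.12128.

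[7] L. V. Lokutsievskiy and M. I. Zelikin. *The analytical solution to Newton's aerodynamic problem in the class of bodies with vertical plane of symmetry and developable side boundary.* arXiv:1905.02028.

[8] I. Newton. *Philosophiae naturalis principia mathematica* (1687).

[9] A. Plakhov. *Method of nose stretching in Newton's problem of minimal resistance.* Nonlinearity **34**, 4716 (2021).

[10] A. Plakhov. *A solution to Newton's least resistance problem is uniquely defined by its singular set.* arXiv:2109.14207.

[11] A. Plakhov. *On the structure of singular points of a solution to Newton's least resistance problem.* arXiv:2203.14235.

[12] G. Wachsmuth. *The numerical solution of Newton's problem of least resistance.* Math. Program. **147**, 331–350 (2014).
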